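# A short proof of the convergence rate for preconditioned Newton-type iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Egger's preconditioned Newton-type methods for nonlinear ill-posed equations

$$F(x)=y$$

in Hilbert spaces. Suppose that the derivative is smoothing of order at least $a$ in a Hilbert scale, that a range invariance condition holds with a small constant, and that the initial error satisfies a source condition of order $0<u\le a+2s$ with a small source element. Here $s\le 0$ is the preconditioning parameter. Under standard conditions on the inner iteration, Egger showed that a discrepancy rule with a large enough threshold yields an error $O(\delta^{u/(a+u)})$ at noise level $\delta$.

We give a short, self-contained proof of this theorem. We show that the errors of the iterates inherit a variational inequality from the initial error, and that this inequality turns a small residual into a small error. The Heinz inequality is not needed, and neither is a separate analysis of the last Newton step. Under the same assumptions, the proof also covers the ordinary discrepancy principle.

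## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be Hilbert spaces, let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be Fréchet differentiable, and let $x^\dagger$ solve

$$F(x)=y. \tag{1}$$

The task is to approximate $x^\dagger$ from data $y^\delta$ with

$$\|y-y^\delta\|\le\delta . \tag{2}$$

When (1) is ill-posed, the linear equations arising in Newton's method have to be regularized. Tikhonov regularization leads to the iteratively regularized Gauß-Newton method [2, 3]. More general inner methods, among them Landweber iteration, were studied by Kaltenbacher [10, 11] and by Jin and Tautenhahn [7]. Building on [5], Egger [4] reduced the number of inner iterations by preconditioning in a Hilbert scale. His main result [4, Theorem 2] is a convergence rate under an a-posteriori stopping rule. It assumes a source condition and a range invariance condition, both with small constants, but only a one-sided link between $F'(x^\dagger)$ and the scale.

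The proof in [4] is the only one of that theorem known to us. It quotes two consequences of the Heinz inequality. One relates fractional powers of the linearized operator to the Hilbert scale, and the other moves the source condition from the solution to the current iterate. An induction then gives a-priori estimates and shows that the iteration stops. Finally, a second error analysis, based on two consecutive small residuals, gives the rate at the stopping index.

Here we prove the theorem in its full parameter range without the two auxiliary results and without the second error analysis. We measure an error $z$ by the best constant $M$ in

$$|\langle z,h\rangle|\le M\,\|h\|^{1-p}\|Bh\|^p\qquad\text{for all }h\in\mathcal X,$$

where $B$ is the preconditioned derivative and $p$ is determined by the source condition. Since $B$ enters only through $\|Bh\|$, changing the point of linearization costs at most a factor $2$. A single induction shows that $M$ stays bounded, and the rate follows from a stability estimate.

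Several ingredients are known. Inequalities of the above type serve as source conditions for the Gauß-Newton method in the work of Kaltenbacher and Hofmann [12] and of Jin and Zhong [9], where the iterates minimize Tikhonov functionals. Andreev et al. [1] call them homogeneous variational inequalities and relate them to spectral tails. Our stability estimate adapts the technique of [1, Proposition 11 and Lemma 15]. A related way around the Heinz inequality, by real interpolation, was taken for Tikhonov regularization in [13].

Bounding the error in a source norm and then interpolating is classical for linear problems [6]. Jin and Tautenhahn [8] used this strategy for a different class of Newton methods in Hilbert scales, with a two-sided link condition and contour integral estimates. The induction up to an a-priori index, and the comparison of that index with the stopping index, follow [4, 11]. The step we add is to propagate the variational inequality through the iteration (Lemma 1).

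Section 2 contains the estimate for the inner iteration, and Section 3 the stability estimate. In Section 4 we state the assumptions and prove the theorem. For numerical tests of the method we refer to [4].

## 2 Iterative regularization of linear problems

Let $T:\mathcal X\to\mathcal Y$ be bounded and linear. After $k$ steps, a semi-iterative method for $Tx=b$ returns $x_0+g_k(T^*T)T^*(b-Tx_0)$, where $g_k$ is a real polynomial. With $r_k(\lambda):=1-\lambda g_k(\lambda)$, the standard requirements are

$$|r_k(\lambda)|\le c_0,\qquad \lambda|r_k(\lambda)|\le c_1k^{-\sigma},\qquad |g_k(\lambda)|\le C_gk^{\sigma}\qquad(0\le\lambda\le\|T\|^2) \tag{3}$$

for some $\sigma>0$. If $\|T\|\le1$, they hold for Landweber iteration with $\sigma=1$, and for the $\nu$-methods with $\nu\ge1$ and $\sigma=2$; see [6].

Put $c:=\max\{1+c_0,c_1,C_g\}$ and $t:=k^{-\sigma/2}$. Then

$$\lambda^{j/2}|r_k(\lambda)|\le c\,t^{j},\qquad \lambda^{j/2}|g_k(\lambda)|\le c\,t^{j-2}\qquad(j=0,1,2). \tag{4}$$

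The cases $j=0,2$ follow from (3) and $\lambda g_k=1-r_k$. The case $j=1$ is their geometric mean.

**Definition 1** *Fix $0<p\le1$ and let $\phi_T(h):=\|h\|^{1-p}\|Th\|^p$. For $z\in\mathcal X$, let $[z]_T$ be the smallest $M\ge0$ such that*

$$|\langle z,h\rangle|\le M\,\phi_T(h)\qquad\text{for all }h\in\mathcal X, \tag{5}$$

*and let $[z]_T:=\infty$ if there is no such $M$.*

Hölder's inequality for the spectral measure of $T^*T$ gives $\|(T^*T)^{p/2}h\|\le\phi_T(h)$. Hence

$$[(T^*T)^{p/2}w]_T\le\|w\|\qquad\text{for all }w\in\mathcal X. \tag{6}$$

For a second operator $B$, the definition shows directly that

$$\tfrac12\|Bh\|\le\|Th\|\le2\|Bh\|\ \text{ for all }h\quad\Longrightarrow\quad\tfrac12[z]_B\le[z]_T\le2[z]_B\ \text{ for all }z. \tag{7}$$

The next lemma describes how $k$ steps of the method act on an initial error $z$ and a data error $d$.

**Lemma 1** *Let (3) hold, let $[z]_T<\infty$ and $d\in\mathcal Y$, and set*

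$$z^+:=r_k(T^*T)z+g_k(T^*T)T^*d,\qquad\varepsilon:=k^{-\sigma(1+p)/2}.$$

*Then*

$$\max\{\varepsilon[z^+]_T,\ \|Tz^+\|\}\le c\,\big(\varepsilon[z]_T+\|d\|\big).$$

*Proof.* Write $r=r_k(T^*T)$ and $g=g_k(T^*T)$, and note that $\varepsilon=t^{1+p}$. For every $h\in\mathcal X$,

$$|\langle z^+,h\rangle|\le[z]_T\,\phi_T(rh)+\|d\|\,\|Tgh\|. \tag{8}$$

By (4) and the spectral theorem,

$$\|rh\|\le c\|h\|,\quad\|Trh\|\le c\|Th\|,\qquad\|Tgh\|\le ct^{-1}\|h\|,\quad\|Tgh\|\le ct^{-2}\|Th\|.$$

The geometric mean of each pair, with weights $1-p$ and $p$, gives $\phi_T(rh)\le c\,\phi_T(h)$ and $\|Tgh\|\le c\,\varepsilon^{-1}\phi_T(h)$. Thus (8) yields the bound for $[z^+]_T$.

Now take $h=T^*v$ with $\|v\|\le1$. Then (4) gives $\phi_T(rh)\le(ct)^{1-p}(ct^2)^p=c\,\varepsilon$ and $\|Tgh\|\le c$. Taking the supremum over $v$ in (8) yields the bound for $\|Tz^+\|$. □

## 3 Hilbert scales

Let $L$ be a densely defined selfadjoint operator in $\mathcal X$ with $L\ge\gamma I$ for some $\gamma>0$. It induces a Hilbert scale $\{\mathcal X_\theta\}$ with norms $\|x\|_\theta=\|L^\theta x\|$. From now on we fix

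$$a>0,\qquad-a/2\le s\le0,\qquad0<u\le a+2s,\qquad p:=\frac{u-s}{a+s}\in(0,1]. \tag{9}$$

Note that $p(a+s)=u-s$ and $(1+p)(a+s)=a+u$. The following stability estimate is all we need to know about the scale.

**Proposition 1** *Let the linear operator $B:\mathcal X\to\mathcal Y$ satisfy*

$$\|Bh\|\le\overline m\,\|L^{-(a+s)}h\|\qquad\text{for all }h\in\mathcal X. \tag{10}$$

*If $[z]_B\le M$ and $\|Bz\|\le\beta$ with $M,\beta>0$, then $z\in\mathcal D(L^{-s})$ and*

$$\|L^{-s}z\|\le C_S\,M^{\frac a{a+u}}\beta^{\frac u{a+u}},\qquad C_S:=\big(1+\overline m^{\,2p}|s|/u\big)^{1/2}.$$

*Proof.* Define $\Lambda>0$ by $\beta=M\Lambda^{-(a+u)}$. Testing (5) with $h=z$ gives $\|z\|^{1+p}\le M\beta^p$, that is,

$$\|z\|\le M\Lambda^{s-u}.$$

Let $P_\lambda$ be the spectral projection of $L$ for $[\lambda,\infty)$, where $\lambda>0$. For $h=P_\lambda z$ we have $\langle z,h\rangle=\|h\|^2$ and, by (10), $\|Bh\|\le\overline m\lambda^{-(a+s)}\|h\|$. So (5) gives

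$$\|P_\lambda z\|\le\overline m^{\,p}M\lambda^{s-u}.$$

Now integrate the inequality

$$\xi^{2|s|}\le\Lambda^{2|s|}+2|s|\int_\Lambda^\infty\lambda^{2|s|-1}\mathbf 1_{\{\xi\ge\lambda\}}\,d\lambda$$

in $\xi$, with respect to the spectral measure of $L$ associated with $z$. This yields

$$\|L^{-s}z\|^2\le\Lambda^{2|s|}\|z\|^2+2|s|\int_\Lambda^\infty\lambda^{2|s|-1}\|P_\lambda z\|^2\,d\lambda\le C_S^2\,M^2\Lambda^{-2u}.$$

In particular the spectral integral is finite, so $z\in\mathcal D(L^{-s})$. Inserting the value of $\Lambda$ gives the claim. □

## 4 Preconditioned Newton-type iterations

Let $A:=F'(x^\dagger)$ and $A_n:=F'(x_n^\delta)$. Let $B$ and $B_n$ be the continuous extensions of $AL^{-s}$ and $A_nL^{-s}$ to $\mathcal X$, which exist under the assumptions below. Starting from $x_0^\delta=x_0$, the method of [4, (29)] is

$$x_{n+1}^\delta=x_0+L^{-s}g_{k_n}(B_n^*B_n)B_n^*\big(y^\delta-F(x_n^\delta)+A_n(x_n^\delta-x_0)\big). \tag{11}$$

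It performs $k_n$ inner steps on the linearized equation, with preconditioner $L^{-2s}$. The positive integers $k_n$ satisfy, for some $q>1$,

$$k_n\le k_{n+1}\le q\,k_n,\qquad k_n\to\infty. \tag{12}$$

### 4.1 Basic assumptions

**Assumption 1** *In addition to (2), (9) and (12), the following conditions hold.*

(A1) *$\|Ax\|\le\overline m\|x\|_{-a}$ for all $x\in\mathcal X$.*

(A2) *$\|B\|\le1$.*

(A3) *$x_0\in\mathcal B_\rho(x^\dagger):=\{x:\|x-x^\dagger\|\le\rho\}\subset\mathcal D(F)$ for some $\rho>0$.*

(A4) *For $x\in\mathcal B_\rho(x^\dagger)$ one has $F'(x)=R(x,x^\dagger)A$, where $R(x,x^\dagger)$ is linear and $\|I-R(x,x^\dagger)\|\le C_R$.*

(A5) *$L^s(x^\dagger-x_0)=(B^*B)^{\frac{u-s}{2(a+s)}}w$, where $\|w\|\le\omega$ and $\omega>0$.*

(A6) *The bounds (3) hold, with fixed constants, for the operators $T=B_n$ to which the inner iteration is applied.*

**Remark 1** These are the hypotheses of [4, Theorem 2], without the injectivity of $A$ on $\mathcal X_{-a}$, which we do not need. Condition (A6) consists of the bound on $g_k$ and the cases $\mu=0,1$ in [4, (11)]. That condition is assumed there with $\mu_0\ge1$, and it is likewise applied to $T=B_n$. For the methods named after (3), the scaling $(1+C_R)\|B\|\le1$ guarantees (A6).

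As in [4], $C_R$ and $\omega$ have to be small. With

$$Q:=q^\sigma,\qquad K:=\max\{12cQ,\ k_0^\sigma\},$$

it suffices that

$$8cQ\,C_R\le1,\qquad C_SK\omega\le\rho. \tag{13}$$

In particular, $C_R\le1/2$.

We record the immediate consequences of the assumptions. By density, (A1) implies (10). If $x_n^\delta\in\mathcal B_\rho(x^\dagger)$, then $B_n=R(x_n^\delta,x^\dagger)B$, so the premise of (7) holds for $T=B_n$. Finally, let $x\in\mathcal B_\rho(x^\dagger)$ and $z=L^s(x-x^\dagger)$, so that $Bz=A(x-x^\dagger)$. The mean value inequality and (A4) give

$$\|F(x)-y-Bz\|\le C_R\|Bz\|,\qquad\text{hence}\qquad\tfrac12\|Bz\|\le\|F(x)-y\|\le2\|Bz\|. \tag{14}$$

### 4.2 A-priori estimates

Set

$$z_n:=L^s(x_n^\delta-x^\dagger),\qquad\varepsilon_n:=k_n^{-\sigma(1+p)/2}=k_n^{-\frac{\sigma(a+u)}{2(a+s)}}.$$

By (12) and $p\le1$, we have $\varepsilon_n\le1$, $\varepsilon_n\le Q\varepsilon_{n+1}$ and $\varepsilon_n\to0$. For $\delta>0$, let $N$ be the first index with $\omega\varepsilon_N<\delta$.

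**Proposition 2** *Let Assumption 1 and (13) hold. For $0\le n\le N$, the iterate $x_n^\delta$ is well defined, lies in $\mathcal B_\rho(x^\dagger)$, and satisfies*

$$[z_n]_B\le K\omega,\qquad\|Bz_n\|\le K\omega\,\varepsilon_n. \tag{15}$$

*Proof.* By (A5) and (6), $[z_0]_B\le\omega$. By (A5) and (A2), $\|Bz_0\|\le\omega\le K\omega\varepsilon_0$. Together with (A3), this settles the case $n=0$.

Suppose that the assertion holds for some $n<N$. Since $A_n(x_n^\delta-x_0)=B_nz_n-B_nz_0$, the step (11) reads $x_{n+1}^\delta=x^\dagger+L^{-s}z_{n+1}$ with

$$z_{n+1}=r_{k_n}(B_n^*B_n)z_0+g_{k_n}(B_n^*B_n)B_n^*d_n,\qquad d_n:=y^\delta-F(x_n^\delta)+B_nz_n.$$

From (14), (A4), (15) and $\delta\le\omega\varepsilon_n$ we obtain

$$\|d_n\|\le\delta+\|F(x_n^\delta)-y-Bz_n\|+\|(B_n-B)z_n\|\le(1+2C_RK)\,\omega\varepsilon_n.$$

Apply Lemma 1 with $T=B_n$, and pass between $B_n$ and $B$ by (7). This gives

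$$\max\{\varepsilon_n[z_{n+1}]_B,\ \|Bz_{n+1}\|\}\le2c\,\big(2\omega\varepsilon_n+\|d_n\|\big)\le(6c+4cC_RK)\,\omega\varepsilon_n\le\frac KQ\,\omega\varepsilon_n,$$

because $6c$ and $4cC_RK$ are both at most $K/(2Q)$. As $Q\ge1$ and $\varepsilon_n\le Q\varepsilon_{n+1}$, the bounds (15) hold for $n+1$.

Proposition 1 with $M=\beta=K\omega$ now shows that $z_{n+1}\in\mathcal D(L^{-s})$ and $\|x_{n+1}^\delta-x^\dagger\|\le C_SK\omega\le\rho$. □

### 4.3 A-posteriori stopping

The rule used in [4] goes back to [11].

**Stopping rule:** Given $\tau>1$, stop at the first index $n_*\ge1$ with

$$\max\{\|y^\delta-F(x_{n_*-1}^\delta)\|,\ \|y^\delta-F(x_{n_*}^\delta)\|\}\le\tau\delta. \tag{16}$$

The following is [4, Theorem 2], with explicit constants.

**Theorem 1** *Let Assumption 1 and (13) hold, let $\tau\ge1+2KQ$, and let $0<\delta\le\omega\varepsilon_0$. Then the iteration (11) with the rule (16) is well defined and stops at an index $n_*\le N$. Moreover,*

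$$\|x_{n_*}^\delta-x^\dagger\|\le C_S\,(K\omega)^{\frac a{a+u}}\big(2(\tau+1)\delta\big)^{\frac u{a+u}}. \tag{17}$$

*In particular, $\|x_{n_*}^\delta-x^\dagger\|=O(\delta^{\frac u{a+u}})$ as $\delta\to0$.*

*Proof.* Since $\delta\le\omega\varepsilon_0$, we have $N\ge1$. For $n\in\{N-1,N\}$ we have $\omega\varepsilon_n\le Q\omega\varepsilon_N<Q\delta$, so (14) and (15) give

$$\|y^\delta-F(x_n^\delta)\|\le\delta+2\|Bz_n\|\le(1+2KQ)\delta\le\tau\delta.$$

Hence $n_*\le N$, and $[z_{n_*}]_B\le K\omega$ by (15). By (14) and (16), $\|Bz_{n_*}\|\le2(\tau+1)\delta$. Proposition 1 yields (17). □

**Remark 2** The bound on the number of inner steps is retained. For $n<n_*$ we have $\delta\le\omega\varepsilon_n$, which means

$$k_n\le(\omega/\delta)^{\frac{2(a+s)}{\sigma(a+u)}}.$$

If $k_n$ grows geometrically, the total number of inner steps obeys a bound of the same order, as in [4, Remark 5].

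**Remark 3** With the other hypotheses of Theorem 1 unchanged, the proof gives two further statements.

(i) Estimate (17) holds at every index $n\le N$ with $\|y^\delta-F(x_n^\delta)\|\le\tau\delta$. It therefore holds for the ordinary discrepancy principle, which stops at the first such index.

(ii) Condition (A5) may be replaced by $[z_0]_B\le\omega$, which is in general weaker [1, Example 5]. The only other use of (A5) was the bound $\|Bz_0\|\le\omega$. That bound follows from $[z_0]_B\le\omega$ and (A2) by testing (5) with $h=B^*v$, $\|v\|\le1$.
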